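# The price of tailoring: enforcing a linear inductive bias at prediction time takes $1$, $\log n$, $\sqrt n$ or $n$ augmentations

Claude

*Autonomous unpublished manuscript*

## Abstract

Tailoring adapts a network to each query by minimizing an unsupervised loss on a few augmentations of that query. Each adapted model may then satisfy the intended inductive bias. However, the deployed predictor takes one value from each of these models, and it need not satisfy the bias at all. We ask how many augmentations are needed to guarantee that it does, and answer for every bias given by a system of linear, constant-coefficient difference equations in the plane. On a grid of side $n$ the answer is $\Theta(1)$, $\Theta(\log n)$, $\Theta(\sqrt n)$ or $\Theta(n)$, and an algebraic criterion tells which. Additivity, being a sum of three ridge functions, incompressibility and harmonicity realize the four rates. In dimension $d$, incompressibility costs $\Theta(n^{1-1/d})$. The lower bounds allow any loss and any number of optimization steps, while one gradient step on an output shift attains the upper bounds.

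## 1 Introduction

An inductive bias is meant to hold for the function that we deploy. Alet et al. [1] proposed to secure this by *tailoring*: given a query $x$, fine-tune the model on an unsupervised loss evaluated at $n_g$ augmentations of $x$, and predict with the resulting parameters $\theta_x$. The deployed predictor is
$$F(x)=f_{\theta_x}(x).$$
If the bias constrains one prediction at a time, as energy conservation does in their planetary experiment, zero tailoring loss means that $F$ has the bias. Invariances and differential equations instead relate the outputs at several inputs. They raise two problems:

1. The loss at $x$ constrains $f_{\theta_x}$ at neighboring inputs, where that model is never used.
2. Queries are tailored independently, so their corrections must fit together without any communication.

We address them in turn:

1. We require the bias of $F$ itself, and show that this reduces tailoring to a question about local rules.
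2. We determine how many inputs such a rule must read.

**Zero loss with no effect.** Let the model be a lookup table for a planar vector field. Let the loss at $x$ be half the square of the central-difference divergence
$$f_1(x+e_1)-f_1(x-e_1)+f_2(x+e_2)-f_2(x-e_2).$$
One gradient step of size $1/4$ brings the loss to zero and leaves the entry at $x$ untouched. Tailoring thus succeeds at every query, while $F$ equals the untailored model.

**Counting augmentations.** One might hope that a better loss would repair this example at little cost. For a guarantee that holds for every trained model, it cannot: on a grid of side $n$, order $\sqrt n$ augmentations are necessary. They are also sufficient. By comparison, orthogonal projection reads order $n^2$ values, and integration along a coordinate reads order $n$.

**Contributions.**

1. We classify all linear, translation-invariant, local biases in the plane into four classes, with matching upper and lower bounds (Theorem 2).
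2. We give an order-optimal tailoring algorithm for incompressibility and similar conservation laws in every dimension (Theorem 3 and Section 4).
3. As a tool, we characterize the scalar planar difference equations whose solutions cannot be sparse (Theorem 4).

## 2 Related work

Adaptation at prediction time is used to handle distribution shift [2] and to reduce the residual of a differential equation [3]. Constraints can also be built into the architecture [4], or imposed by a solver that acts on the whole field [5]. Tailoring differs in adapting a separate model to each query. The expressivity theorem of [1] shows that normalization parameters can minimize the loss on $n_g$ augmentations. It does not address consistency between queries.

Our rules are deterministic, non-adaptive *local filters*. The notion is due to Saks and Seshadhri [6], and we use the relaxed form of Bhattacharyya et al. [7]. Filters have been studied for monotone and Lipschitz functions [6–9] and for codes [10]. Ben-Eliezer [11] treats all local properties of arrays, but tests them instead of enforcing them. We know of no earlier classification of filters for difference equations, or of an optimal filter for incompressibility.

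Theorem 4 is known for the Laplacian, in a stronger quantitative form, by Buhovsky, Logunov, Malinnikova and Sodin [12]. Li and Zhang [13] proved an analogue on the triangular lattice, and Bou-Rabee, Cooperman and Ganguly [14] treated weighted Laplacians on periodic planar graphs. Our version needs constant coefficients, but neither planarity nor a maximum principle.

Several tools are borrowed. Duality and the factorization $P=HD$ below come from multidimensional systems theory [15, 16]. Interpolating through a small set is the polynomial method, as in [17]. Separating frequently read positions from the rest is standard for locally decodable codes [18]. Lemma 11 is close in spirit to the stability of quasihomomorphisms in the Hamming metric [19].

## 3 The cost of enforcing a bias

In this section we formalize the question and state the results. All proofs are in Appendix C.

### 3.1 Tailoring as a local rule

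A model is a *signal* $f:\mathbb Z^d\to\mathbb R^m$, and queries lie in $\Omega_n=\{x\in\mathbb Z^d:|x|_\infty\le n\}$. The ring $A=\mathbb C[z_1^{\pm1},\dots,z_d^{\pm1}]$ acts on signals by $(z^vf)(x)=f(x+v)$. A *bias* is a nonzero matrix $P$ over $A$ with real coefficients and $m$ columns. Its *solutions* are the signals with $Pf=0$. Constants $c,C$ and asymptotic notation may depend on $P$, and $n$ is large.

**Definition 1.** A *rule* assigns to each $x\in\Omega_n$ a finite set of augmentations $G(x)\subset\mathbb Z^d$ containing $x$, and a prediction $\Phi f(x)$ that is an arbitrary function of $f|_{G(x)}$. It *enforces* $P$ if:

- **(E1)** for every $f$, the output $\Phi f$ is the restriction to $\Omega_n$ of a solution;
- **(E2)** $\Phi f=f$ on $\Omega_n$ whenever $f$ is a solution.

We write $n_g(n)$ for the least value of $\max_x|G(x)|$ over such rules.

To connect this to tailoring, write the network as $f_\theta=h_\theta\circ\varphi$. The trunk $\varphi$ is frozen. The head $h_\theta$ is adapted from $\theta_0$, and $h_{\theta_0}$ is onto $\mathbb R^m$. The loss at $x$ is a nonnegative function of $\theta$ and $f_\theta|_{G(x)}$ that vanishes at $\theta_0$ when $f_{\theta_0}$ is a solution. The optimizer is any deterministic procedure that sees this loss as a function of $\theta$, and stays at $\theta_0$ if the loss is zero there.

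**Proposition 1.** *The least number of augmentations with which some head, loss and optimizer make $F$ agree on $\Omega_n$ with a solution, for every trunk $\varphi$, is $n_g(n)$. One gradient step on an output shift attains it.*

An output shift is a conditional normalization parameter, so all our upper bounds can be run with the CNGrad algorithm of [1].

### 3.2 Linear biases in the plane

For $d=2$, every bias of rank $r$ factors as $P=HD$. Here $H$ has $r$ independent columns, and $D$ is an $r\times m$ matrix whose $r\times r$ minors have no common factor (Appendix A). Let $\chi$ be the greatest common divisor of the $r\times r$ minors of $H$. For a single equation, $H=\chi$ is just the greatest common divisor of the entries of $P$.

A *binomial* is a unit of $A$ times $z^v-a$, where $v\in\mathbb Z^2$ is primitive and $a\ne0$. A *$v$-wave* is a solution of $Hu=0$ that agrees, on each finite set, with some solution supported in a strip parallel to $v$.

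**Definition 2.** We say that $P$:

- *spreads* if $\chi$ has an irreducible factor that is not a binomial;
- *has a flux law* if $\operatorname{rank}D(\zeta)<r$ for some $\zeta\in(\mathbb C^*)^2$;
- *is resonant* if there are $\zeta\in(\mathbb C^*)^2$, pairwise non-parallel primitive vectors $v_i$, and $v_i$-waves $x\mapsto c_i\zeta^x$, not all zero, with $\sum_i c_iv_i^\top=0$.

**Theorem 2.** *For every bias on $\mathbb Z^2$,*
$$
n_g(n)=\begin{cases}
\Theta(n)&\text{if }P\text{ spreads};\\
\Theta(\sqrt n)&\text{otherwise, if }P\text{ has a flux law};\\
\Theta(\log n)&\text{otherwise, if }P\text{ is resonant};\\
\Theta(1)&\text{otherwise}.
\end{cases}
$$
*Linear rules attain all four bounds.*

**Remark 1.** A single equation that does not spread is resonant exactly when three binomial factors of $\chi$, in pairwise non-parallel directions, have a common zero (Appendix B).

In the first three classes, no amount of optimization at prediction time makes up for a bounded number of augmentations.

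### 3.3 Conservation laws and sparse solutions

The $\sqrt n$ rate has a counterpart in every dimension. Write $\operatorname{div}f(x)=\sum_j\big(f_j(x)-f_j(x-e_j)\big)$.

**Theorem 3.** *Let $d\ge2$, and let $P$ have $r$ rows. Suppose that the set of $\zeta\in(\mathbb C^*)^d$ with $\operatorname{rank}P(\zeta)<r$ is finite and nonempty, as it is for $P=\operatorname{div}$. Then $n_g(n)=\Theta(n^{1-1/d})$.*

*Moreover, if a rule satisfies (E2) for $\operatorname{div}$ and uses at most $cn^{1-1/d}$ augmentations, then some $f$ has*
$$\sum_{\mathbb Z^d}|\operatorname{div}f|=1\qquad\text{and}\qquad\sum_{\Omega_{n-1}}|\operatorname{div}\Phi f|\ge1.$$

Below the threshold, tailoring therefore cannot guarantee any reduction of the total violation. A constant factor above it, tailoring removes the violation entirely.

The linear lower bound in Theorem 2 rests on the following unique continuation theorem.

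**Theorem 4.** *Let $d=2$ and $0\neq p\in A$. The following are equivalent:*

1. *$p$ has no binomial factor.*
2. *There are $\varepsilon,c>0$ such that, for large $n$, every scalar signal with $pf=0$ on $\Omega_n$ and at most $\varepsilon n^2$ nonzero values in $\Omega_n$ vanishes on $\Omega_{cn}$.*

## 4 FluxWalk: an order-optimal rule for incompressibility

Read $f_j(x)$ as a flow from $x$ to $x+e_j$. The total divergence in a set equals the net outflow through its boundary, so it can be measured without reading the interior. We collect the divergence of each block of the grid and carry it out of the domain along a line reserved for that block.

> **Algorithm 1: FluxWalk**
>
> **Setup**
> 1. Cover a neighborhood of $\Omega_n$ by a grid of cubes of side $s\asymp n^{1/d}$, with at most $s^{d-1}$ cubes in each vertical stack.
> 2. Give each cube its own vertical lattice line through it.
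> 3. Give each cube a walk $x_1,x_2,\dots$ that sweeps the cube in snake order, takes a shortest path to its line, and follows the line upward out of the domain. Let $\Lambda_t$ be the set of sites of the cube visited by time $t$.
>
> **Prediction at $x$**
> 1. Start from the target $f(x)$.
> 2. For each step $x_t\to x_{t+1}$ of any walk along an edge $\{x,x+e_j\}$, subtract the net outflow of $f$ from $\Lambda_t$ from the target flow in the direction of that step.
> 3. Take one gradient step on the output shift toward this target.

Each edge carries $O(1)$ steps. Each $\Lambda_t$ is a union of at most $d$ boxes, so its boundary has $O(s^{d-1})$ sites. Lemma 8 proves correctness and extends the construction to general systems.

## 5 Examples

| Bias on $\mathbb Z^2$ | $P$ | $n_g(n)$ |
|---|---|---|
| Pointwise balance | $(1,\dots,1)$ | $\Theta(1)$ |
| Invariance under a shift | $z^v-1$ | $\Theta(1)$ |
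| Additive, $a(x_1)+b(x_2)$ | $(z_1-1)(z_2-1)$ | $\Theta(1)$ |
| Three ridges, $a(x_1)+b(x_2)+c(x_1+x_2)$ | $(z_1-1)(z_2-1)(z_1-z_2)$ | $\Theta(\log n)$ |
| Incompressible flow | $(1-z_1^{-1},\,1-z_2^{-1})$ | $\Theta(\sqrt n)$ |
| Conservative force | $(1-z_2,\,z_1-1)$ | $\Theta(\sqrt n)$ |
| Harmonic | $z_1+z_1^{-1}+z_2+z_2^{-1}-4$ | $\Theta(n)$ |
| Heat equation, $\mu>0$ | $z_2-1-\mu(z_1-2+z_1^{-1})$ | $\Theta(n)$ |

**Resonance.** The three ridge factors all vanish at $(1,1)$. Replacing the last one by $z_1-2z_2$ removes the common zero and lowers the cost to $\Theta(1)$.

**Spreading.** The Newton polygon of a product of binomials is a sum of segments. The heat stencil has a triangular polygon, so it spreads. A product of binomials with the Laplacian's polygon has only its four corner terms, so the Laplacian spreads too.

## 6 Discussion

### 6.1 Broader impact

A small tailoring loss at every query does not certify a constraint that compares different inputs. Such constraints, whether physical or related to fairness, should be checked on $F$, with each input tailored separately.

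### 6.2 Limitations

The lower bounds concern guarantees for every trunk, so they do not apply to an architecture that builds in the bias. As in the expressivity theorem of [1], augmentations depend on the query and not on the observed outputs.

Our rules return a solution, but not necessarily the nearest one, and their weights may be large. We make no claim about test accuracy. Approximate enforcement is treated only in the second part of Theorem 3.

The class depends on the stencil. For example, the leapfrog wave equation factors into two binomials at Courant number one, but spreads at smaller positive Courant numbers. A full classification for $d\ge3$ remains open.

### 6.3 Conclusion

Tailoring can enforce any linear, translation-invariant, local bias in the plane with one gradient step. The cost lies in the number of augmentations, which grows at one of exactly four rates.

## A The conditions of Theorem 2

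**Complex values.** If $\Phi$ enforces a real bias on real signals, then $\Phi(\operatorname{Re}f)+i\Phi(\operatorname{Im}f)$ enforces it on complex signals. Taking real parts gives the converse. We therefore work over $\mathbb C$.

**Duality.** A row $a\in A^m$ pairs with a signal by $\langle a,f\rangle=(af)(0)$. The *support* of $a$ is its set of exponents. Signals are exactly the linear functionals on $A^m$. Thus $\ker P$ is the dual of $A^m/N$, where $N$ is the module spanned by the rows of $P$. Extending functionals gives two facts:

- A matrix with $A$-independent rows acts surjectively on signals.
- Data on a finite set $Q$ extend to a solution exactly when they annihilate every element of $N$ supported in $Q$.

**Factorization.** Let $d=2$ and $N'=\{a:ha\in N\text{ for some }0\ne h\in A\}$. The module $A^m/N'$ is finitely generated and torsion-free, so it embeds in a free module. Hence $N'$ is the kernel of a map between free modules. It is projective, since $A$ has global dimension two. Finitely generated projective modules over a Laurent polynomial ring over a field are free [20].

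Take a basis of $N'$ as the rows of $D$. Then $P=HD$ with $H$ of full column rank $r$. A change of basis does not affect Definition 2.

After localization at an irreducible $p$, the module $A^m/N'$ is free. So $N'$ becomes a direct summand, and some maximal minor of $D$ is not divisible by $p$. The minors therefore have no common factor. Polynomials in two variables with no common factor have finitely many common zeros, and so generate an ideal of finite codimension.

**A common setting.** Theorems 2 and 3 are both covered by the following hypothesis, with $H$ the identity in Theorem 3:

> $(\star)$ $P=HD$, the matrix $H$ has full column rank $r$, and $\operatorname{rank}D(\zeta)=r$ for all but finitely many $\zeta\in(\mathbb C^*)^d$.

The ideal of maximal minors of $D$ then has finite codimension, so it contains a nonzero $h_j(z_j)$ for each $j$. By Cramer's rule there are matrices $B_j$ over $A$ with
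$$DB_j=h_j(z_j)\,\mathrm{Id}.\tag{1}$$
If there is no flux law, the Nullstellensatz likewise gives $B_0$ with $DB_0=\mathrm{Id}$. If there is one, choose a row $\nu\ne0$ with $\nu D(\zeta)=0$. Then
$$\sum_x\zeta^{-x}\,\nu\,(Df)(x)=0\quad\text{for every finitely supported }f,\tag{2}$$
which generalizes the divergence theorem.

Let $T$ be $A^r$ modulo the rows of $H$, and let $U=\ker H=T^*$. The maximal minors of $H$ annihilate $T$, and $D$ maps $\ker P$ onto $U$.

## B Understanding waves

Suppose that $d=2$ and $P$ does not spread. Up to a unit, $\chi=p_1\cdots p_k$, where $p_i$ is a polynomial in $z^{v_i}$ with nonzero constant term and the primitive vectors $v_i$ are pairwise non-parallel. We allow $p_i=1$. We may thus assume that $k\ge2$ and that the list contains any prescribed directions.

Put $\ell_i(x)=\det(v_i,x)$, and choose $w_i\in\mathbb Z^2$ with $\ell_i(w_i)=1$. Let $\hat p_i=\chi/p_i$. The ideal $I=(\hat p_1,\dots,\hat p_k)$ has finite codimension. Let $T_0$ be the largest finite-dimensional submodule of $T$, and define
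$$T_i=T/\{\xi:\hat p_i\xi\in T_0\},\qquad \pi:T\to T'=T_1\oplus\dots\oplus T_k.$$

**Lemma 5.**

- (a) *$p_iT_i=0$, and $T_i$ has a finite basis $\mathcal B_i$ over $\mathbb C[z^{\pm w_i}]$.*
- (b) *$IT'\subset\pi T$, and $\pi$ has finite-dimensional kernel and cokernel.*
- (c) *There is a constant $L$ such that the image in $T_i$ of any row supported at $x$ is a combination of the vectors $z^{tw_i}b$ with $b\in\mathcal B_i$ and $|t-\ell_i(x)|\le L$.*
- (d) *The $v_i$-waves are exactly the functionals on $T_i$.*

*Proof.* (a) The maximal minors of $H$, divided by $\chi$, have no common factor and annihilate $\chi T$. Hence $\chi T\subset T_0$, so $p_iT_i=0$. It follows that $T_i$ is finitely generated over the principal ideal domain $\mathbb C[z^{\pm w_i}]$. Its torsion over this ring is a finite-dimensional $A$-submodule. Multiplication by $\hat p_i$ embeds $T_i$ in $T/T_0$, so the torsion is zero.

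(b) The element $\pi(\hat p_i\xi)$ is zero outside the $i$-th summand. So $\pi T$ contains $\bigoplus_i\hat p_iT_i=IT'$, which has finite codimension. Also $I\ker\pi\subset T_0$, so $\ker\pi$ is finite-dimensional.

(c) Write $z^x=z^{\ell_i(x)w_i}z^{av_i}$, and reduce $z^{av_i}$ modulo $p_i$ to a polynomial of bounded degree.

(d) By (c), a functional that is nonzero on only finitely many of the $z^{tw_i}b$ is supported in a strip parallel to $v_i$. Every functional on $T_i$ agrees with such a one on any given finite set.

Conversely, let $u\in U$ be supported in such a strip, and let $\hat p_i\xi\in T_0$. Choose $0\neq h\in\mathbb C[z^{w_i}]$ with $hT_0=0$. The scalar signal $\xi u$ is supported in a strip and is annihilated by $h\hat p_i$. This operator is a product of polynomials in single shifts transverse to the strip, each of which is injective on such signals. So $\xi u=0$. The condition $\langle\xi,u\rangle=0$ involves finitely many sites, so it holds for every $v_i$-wave. ∎

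For a single equation, $T=A/(\chi)$, $T_0=0$ and $T_i=A/(p_i)$. Thus $\zeta^x$ is a $v_i$-wave exactly when $p_i(\zeta)=0$. Any three of the $v_i$ are linearly dependent and no two are, which proves Remark 1.

## C Proofs

### C.1 Proof of Proposition 1

Given a tailoring scheme, choose a right inverse $\iota$ of $h_{\theta_0}$, and run the scheme with the trunk $\iota\circ f$. Then $F(x)$ depends only on $f|_{G(x)}$. Condition (E1) is the assumed guarantee. Condition (E2) holds because the optimizer does not move at zero loss.

Conversely, given a rule, put $f_\beta=f+\beta$ and use the loss $\frac12|f_\beta(x)-\Phi(f_\beta-\beta)(x)|^2$. The target does not depend on $\beta$. So one step of size one from $\beta=0$ gives $F(x)=\Phi f(x)$. ∎

### C.2 Proof of Theorem 3

Assume $(\star)$ and $d\ge2$. For finite $Q\subset\mathbb Z^d$, let $\operatorname{enc}Q$ be the union of the supports of all $a\in A^r$ such that $aD$ is supported in $Q$.

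**Lemma 6.** *We have $|\operatorname{enc}Q|\le C|Q|^{d/(d-1)}$ and $\operatorname{enc}\Omega_n\subset\Omega_{n+C}$.*

*Proof.* By (1), $h_ja=(aD)B_j$ is supported in $Q+\Omega_C$. A line parallel to $e_j$ that meets the support of $a$ also meets that of $h_ja$. So the projection of $\operatorname{enc}Q$ along $e_j$ lies in the projection of $Q+\Omega_C$. This gives the second claim. The first follows from the Loomis–Whitney inequality, which bounds $|S|^{d-1}$ by the product of the sizes of the $d$ coordinate projections of $S$. ∎

**Lemma 7.** *If there is a flux law, then $n_g(n)\ge cn^{1-1/d}$.*

*Proof.* Suppose that a rule enforces $P$ with $q\le cn^{1-1/d}$ augmentations. By Lemma 6 and averaging, some $y\in\Omega_{n/2}$ belongs to $\operatorname{enc}G(x)$ for at most $Cq^{d/(d-1)}$ queries $x$. Choose $e\in\mathbb C^r$ with $\nu e=1$, and a signal $f$ with $Df=e\mathbf 1_y$.

If $y\notin\operatorname{enc}G(x)$, then $\langle aD,f\rangle=0$ whenever $aD$ is supported in $G(x)$. So $f|_{G(x)}$ extends to an element of $\ker D\subset\ker P$, and (E2) gives $\Phi f(x)=f(x)$. Thus $\Delta=f-\Phi f$ has at most $Cq^{d/(d-1)}$ nonzero values in $\Omega_n$.

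Let $w$ bound the stencil radii of $P$ and $H$. If $c$ is small, there is an integer $R\in[n/2+w,\,n-w]$ such that $\Delta$ vanishes on the shell $R-w<|x|_\infty\le R+w$. Put $\Delta'=\Delta\mathbf 1_{\Omega_R}$. Then
$$P\Delta'=(P\Delta)\mathbf 1_{\Omega_R}.\tag{3}$$
By (E1), the right side equals $(Pf)\mathbf 1_{\Omega_R}=H(e\mathbf 1_y)$. Since $H$ has full column rank, it is injective on finitely supported signals. Hence $D\Delta'=e\mathbf 1_y$, which contradicts (2). ∎

**Lemma 8.** *Let $n'=n+C$ with $C$ from Lemma 6, and let $s=\lceil(2n'+1)^{1/d}\rceil$. Suppose that a linear rule $\Pi$ enforces $H$ on $\Omega_{2n}$, and that its outputs on any cube of side $s$ read at most $K$ sites in total. Then a linear rule enforces $P$ on $\Omega_n$ with $O(K+s^{d-1})$ augmentations.*

*Proof.* Let $\mathcal I$ be the image under $D$ of the finitely supported signals. By (1), it has a finite-dimensional complement $\mathcal E$ among the finitely supported $\mathbb C^r$-valued signals. Each translate of $\mathcal E$ is also a complement.

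Cover $\Omega_{n'}$ by the cubes of Algorithm 1. A stack has at most $\lceil(2n'+1)/s\rceil\le s^{d-1}$ cubes, as required. End each walk at a large constant distance from $\Omega_{n'}$. The walks together visit each site at most three times.

Put $u=Df-\Pi Df$, and fix a cube $\Lambda$. Let $\kappa_t$ be the representative of $u\mathbf 1_{\Lambda_t}$ modulo $\mathcal I$ in the translate of $\mathcal E$ to $x_t$. Set $\Lambda_0=\emptyset$ and $\kappa_0=0$. The signal
$$u\mathbf 1_{\Lambda_t\setminus\Lambda_{t-1}}+\kappa_{t-1}-\kappa_t$$
lies in the translate to $x_t$ of a fixed finite-dimensional subspace of $\mathcal I$. A fixed linear right inverse of $D$ on that subspace writes it as $D\Delta_t$, with $\Delta_t$ supported within $O(1)$ of $x_t$. Summing over $t$ gives $D\sum_t\Delta_t=u\mathbf 1_\Lambda$ on $\Omega_{n'}$.

Define $\Phi f=f-\sum_\Lambda\sum_t\Delta_t$. If $Pf=0$, then $u=0$, which gives (E2).

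In general, $D\Phi f=\Pi Df$ on $\Omega_{n'}$. Since $D$ maps $\ker P$ onto $U$, some solution $\tilde f$ has $D(\Phi f-\tilde f)=0$ on $\Omega_{n'}$. By Lemma 6 and duality, $(\Phi f-\tilde f)|_{\Omega_n}$ extends to an element of $\ker D$. This gives (E1).

Each prediction involves $O(1)$ of the $\Delta_t$, and hence $O(1)$ of the $\kappa_t$ and values of $u$. Modulo $\mathcal I$,
$$u\mathbf 1_{\Lambda_t}\equiv\big[(Df)\mathbf 1_{\Lambda_t}-D(f\mathbf 1_{\Lambda_t})\big]-(\Pi Df)\mathbf 1_{\Lambda_t}.$$
The bracket reads the $O(s^{d-1})$ sites near the boundary of $\Lambda_t$. The last term reads $O(K)$ sites. ∎

*Proof of Theorem 3.* Apply Lemmas 7 and 8 with $H=\mathrm{Id}$ and $\Pi=0$. For the second claim, note that (3) was derived from (E2) alone. For the divergence we may take $\zeta=(1,\dots,1)$ and $\nu=e=1$. Summing (3) and using (2) gives
$$\sum_{\Omega_R}\operatorname{div}\Phi f=\sum_{\Omega_R}\operatorname{div}f=1.\qquad∎$$

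### C.3 Proof of Theorem 4

From now on $d=2$. We use the Hardy–Littlewood maximal inequality in the following form.

**Lemma 9.** *For every $\tau>0$ there is $\varepsilon>0$ with this property. If $|S|\le\varepsilon n^2$, then some $x_0\in\Omega_{n/10}$ satisfies $|S\cap(x_0+\Omega_R)|\le\tau R^2$ for all $R\ge1$.*

*Proof.* For each point that fails, choose a square witnessing the failure. Select disjoint squares greedily, largest first. Their doubles cover the failing points, so there are at most $25|S|/\tau$ such points. For small $\varepsilon$, this is less than $|\Omega_{n/10}|$. ∎

*Proof of Theorem 4.* If $z^v-a$ divides $p$, then $f(tv)=a^t$, extended by zero, is a solution supported on a line. So statement 2 implies statement 1.

For the converse, first let $p$ be irreducible and not a binomial. Its exponents are not collinear, since a polynomial in one shift splits into binomials. Normalize $p$ to be an ordinary polynomial with no monomial factor. Apply Lemma 9 to $\operatorname{supp}f\cap\Omega_n$ with a small $\tau$, and move the origin to $x_0$. Then $f=0$ on $\Omega_1$.

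We claim that if $f=0$ on $\Omega_R$, for an integer $1\le R\le0.3n$, then $f=0$ on $\Omega_{2R}$.

*Step 1: a second equation.* At most $9\tau R^2$ points of $\Omega_{3R}$ lie in the support of $f$, and we may assume that there is at least one. Counting coefficients gives a nonzero polynomial $h(x_1,x_2)$ that vanishes on them, of degree $1\le k\le\sqrt{18\tau}R$. Thus $hf=0$ and $pf=0$ on $\Omega_{3R}$. Let $h_k$ be the top homogeneous part of $h$.

Write $\partial_j=z_j\,\partial/\partial z_j$. As operators on signals, $[p,x_j]=\partial_jp$. The map $[p,\cdot]$ is a derivation that vanishes on $A$. Applying it $k$ times to multiplication by $h$ gives
$$k!\,h_k(\partial_1p,\partial_2p)=\sum_{i=0}^k(-1)^i\binom ki p^{k-i}\,h\,p^i.$$
Hence $h_k(\partial_1p,\partial_2p)f=0$ on $\Omega_{3R-Ck}$.

*Step 2: recurrences along the axes.* Factor $h_k(\partial_1p,\partial_2p)=g_1\cdots g_k$, where $g_i=\alpha_i\partial_1p+\beta_i\partial_2p$ and $(\alpha_i,\beta_i)\ne0$.

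No $g_i$ is divisible by $p$. Indeed, its support lies in that of $p$, so it would be a scalar multiple of $p$. Then $\alpha_iv_1+\beta_iv_2$ would be constant over the exponents $v$ of $p$, making them collinear.

The resultant of $p$ and $g_i$ in $z_2$ is therefore a nonzero polynomial in $z_1$. It is a combination of $p$ and $g_i$ with cofactors of bounded degree. The product of these $k$ resultants is a nonzero polynomial in $z_1$, of degree at most $Ck$, that annihilates $f$ on $\Omega_{3R-Ck}$ for a larger $C$. The same holds with the two variables exchanged.

*Step 3: propagation.* For small $\tau$ we have $Ck\le R/2$. The horizontal recurrence extends the zeros of $f$ from $\Omega_R$ to $[-2R,2R]\times[-R,R]$. The vertical recurrence then extends them to $\Omega_{2R}$. This proves the claim.

Repeated doubling shows that $f$ vanishes on $x_0+\Omega_{0.3n}\supset\Omega_{n/5}$, in the original coordinates.

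For general $p$ with no binomial factor, write $p=p'p''$ with $p'$ irreducible. The case just proved, applied to $p''f$ on $\Omega_{n/2}$, gives $p''f=0$ on $\Omega_{n/10}$. Induct on the number of factors, decreasing $\varepsilon$ and $c$. ∎

### C.4 The linear and logarithmic lower bounds

**Lemma 10.** *Let a rule enforce a bias on $\Omega_n$ with $q$ augmentations, and let $X_1,\dots,X_J\subset\Omega_n$ be nonempty. Let $\lambda$ be a linear map on solutions. Suppose that $\lambda$ vanishes on every solution that is nonzero on at most an $\varepsilon$ fraction of each $X_j$. Then there is a set $Y$ of at most $Jq/\varepsilon$ sites such that $\lambda$ vanishes on every solution that vanishes on $Y$.*

*Proof.* By hypothesis, $\lambda$ depends only on the restriction to $\Omega_n$. So $\lambda(\Phi f)$ is defined for every $f$.

Let $Y$ consist of the sites that lie in $G(x)$ for more than an $\varepsilon$ fraction of the $x\in X_j$, for some $j$. Double counting gives $|Y|\le Jq/\varepsilon$.

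Changing $f$ at one site outside $Y$ changes $\Phi f$ by the restriction of a solution to which the hypothesis applies. It therefore leaves $\lambda(\Phi f)$ unchanged. Only finitely many sites are ever read, so $f|_Y=0$ implies $\lambda(\Phi f)=\lambda(\Phi0)=0$. Now apply (E2). ∎

The next lemma says that a sparse solution is a sum of waves that cannot hide one another.

**Lemma 11.** *In the setting of Appendix B, there is $\varepsilon>0$ with this property. Every $u\in U$ with at most $\varepsilon n^2$ nonzero values in $\Omega_n$ is a sum $\sum_iu_i$ of $v_i$-waves, such that each line parallel to $v_i$ that meets $\Omega_{n/10}$ and on which $u_i\not\equiv0$ contains more than $\varepsilon n$ points of $\operatorname{supp}u\cap\Omega_n$.*

*Proof.* We first fix constants. Consider a lattice line parallel to $v_i$ at Euclidean distance at most $(1+\gamma)R$ from the origin. Its *central segment* has length $\gamma R$ and is centered at its point nearest the origin. The directions are distinct, so for a small fixed $\gamma>0$ this segment lies in $[-3R,3R]^2$ and within distance $R$ of each line $\mathbb Rv_j$ with $j\ne i$.

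By Lemma 5(a), a $v_i$-wave that is not identically zero on the line has no $\deg p_i$ consecutive zeros there. So there are constants $\eta>0$ and $R_0\ge1$ such that, for $R\ge R_0$, it is nonzero at $2\eta R$ or more points of the central segment.

Let $E_0\subset T'$ be the direct sum of the images in the $T_i$ of the rows supported in $\Omega_{3R_0}$. The space $\pi^{-1}E_0$ is finite-dimensional, so it is represented by rows supported in some fixed $\Omega_{R_1}$ with $R_1\geq1$. Apply Lemma 9 to $\operatorname{supp}u\cap\Omega_n$ with $\tau<\min(R_1^{-2},\,\eta^2/(9k))$, and move the origin to $x_0$.

Now $u$ vanishes on $\Omega_{R_1}$, so it annihilates $\pi^{-1}E_0$. It therefore comes from a functional on $T'$ that annihilates $E_0$. In other words, $u=\sum_iu_i$ with waves $u_i$ that vanish on $\Omega_{3R_0}$.

Call a line parallel to $v_i$ *active* if $u_i\not\equiv0$ on it. Let $a(R)$ count the active lines, in all directions, within distance $R$ of the origin. Then $a(R_0)=0$.

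Suppose that $a(R)\le\eta R$, with $R_0\le R\le0.3n$. Take an active line within distance $(1+\gamma)R$. Active lines in other directions meet its central segment in at most $a(R)$ points. So $u$ is nonzero at $\eta R$ or more points of that segment. Each point lies on $k$ lines, and hence
$$a\big((1+\gamma)R\big)\le\frac{k\cdot9\tau R^2}{\eta R}\le\eta R.$$
Iterate until $R\le0.3n<(1+\gamma)R$. Every line that meets the original $\Omega_{n/10}$ is within distance $0.3n$ of $x_0$, so the last step proves the lemma. ∎

**Lemma 12.** *If $P$ spreads, then $n_g(n)\ge cn$. If $P$ does not spread and is resonant, then enforcing $H$ requires at least $c\log n$ augmentations.*

*Proof.* **Spreading.** Let $p$ be an irreducible factor of $\chi$ that is not a binomial. Modulo $p$, the matrix $H$ has rank less than $r$, so $(p)$ is in the support of $T$. Since $T$ is torsion, $(p)$ is minimal in that support and hence is an associated prime. Thus some $\xi\in T$ has annihilator $(p)$. By duality, $f\mapsto\xi Df$ maps $\ker P$ onto $\ker p$.

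For a small $c>0$, Theorem 4 shows that $\lambda(f)=(\xi Df)|_{\Omega_{cn}}$ satisfies the hypothesis of Lemma 10 with $X_1=\Omega_n$. So $\operatorname{rank}\lambda\le m|Y|\le Cq$. On the other hand, the powers of $z_1$ are linearly independent modulo $p$, so $\operatorname{rank}\lambda\ge cn$.

**Resonance.** Suppose that a rule enforces $H$ with $q$ augmentations. Let the waves $c_i\zeta^x$ form a resonance with $c_1\ne0$, and choose a constant row $e$ with $ec_1=1$.

*Step 1: a functional determined by few sites.* Put
$$J=1+\dim\operatorname{coker}\pi,\qquad M=\Big\lfloor\big(n/(10|w_1|_\infty)\big)^{1/J}\Big\rfloor,\qquad y_j=M^jw_1\quad(1\le j\le J).$$
By the choice of $J$, there are scalars $\alpha_j$, not all zero, and $\xi\in T$ with
$$\pi\xi=\Big(\sum_j\alpha_jz^{y_j}e,\,0,\dots,0\Big).$$
For every sum of waves $u=\sum_iu_i$, we then have
$$\langle\xi,u\rangle=\sum_j\alpha_j\,e\,u_1(y_j).\tag{4}$$
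By Lemma 11, the map $\langle\xi,\cdot\rangle$ satisfies the hypothesis of Lemma 10 for the sets $\Omega_n$ and $(y_j+\mathbb Zv_1)\cap\Omega_n$. We obtain a set $Y$ with $|Y|\le Cq$, which we enlarge to contain the $y_j$.

*Step 2: solutions that vanish on $Y$.* Call $\delta:Y\to\mathbb C^2$ *admissible* if, for all $i$ and all $x,x'\in Y$,
$$\ell_i(\delta(x))-\ell_i(\delta(x'))=0\quad\text{whenever }|\ell_i(x-x')|\le2L.\tag{5}$$
Given such a $\delta$, modify the wave $c_i\zeta^x$, viewed as a functional on $T_i$. Multiply its value on $z^{tw_i}b$ by $\ell_i(\delta(x))$ if some $x\in Y$ has $|t-\ell_i(x)|\le L$, and by zero otherwise. This is well defined by (5).

By Lemma 5(c), the resulting wave satisfies $u_i(x)=\ell_i(\delta(x))\,c_i\zeta^x$ on $Y$. Since $\ell_i$ is linear in $v_i$, resonance gives $\sum_iu_i=0$ on $Y$. Step 1 and (4) now give
$$\sum_j\alpha_j\zeta^{y_j}\,\ell_1(\delta(y_j))=0\quad\text{for every admissible }\delta.$$

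*Step 3: a small integer relation.* The $J$ linear forms $\delta\mapsto\ell_1(\delta(y_j))$, together with a basis chosen from the forms in (5), are therefore linearly dependent. All of them are integer vectors of bounded norm in dimension $2|Y|$.

Cramer's rule and Hadamard's inequality, applied to a minimal dependent subset, give an integer relation with coefficients of size at most $C^{|Y|}$. Let $a_j$ be its coefficients on the first $J$ forms. They are not all zero, since the remaining forms are independent.

Evaluate this relation at $\delta(x)=x$. Each form in (5) then has absolute value at most $2L$. So, for a larger constant $C$,
$$0<\max_j|a_j|\le C^{|Y|},\qquad\Big|\sum_ja_jM^j\Big|\le C^{|Y|}.$$
If $M>3C^{|Y|}$, the highest nonzero term makes the sum at least $M/2$ in absolute value, a contradiction. Hence $|Y|\ge c\log n$, and the same bound holds for $q$ with a smaller $c$. ∎

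### C.5 The constant and logarithmic upper bounds

**Lemma 13.** *If $P$ does not spread, a linear rule enforces $H$ on $\Omega_n$, and its outputs on any square of side $s$ read $O(s+\log n)$ sites in total. If $P$ is also not resonant, a linear rule enforces $H$ with $O(1)$ augmentations.*

*Proof.* We represent each basis vector of $T'$ by a sparse row, up to an error in a fixed finite-dimensional space. To keep the bounds uniform, we work with *families*, meaning functions of a parameter $x\in\mathbb Z^2$.

*Step 1: the obstruction.* Let $\mathcal A$ be the ring of $A$-valued families whose number of terms is bounded. No bound is placed on the coefficients. Call a family *compact* if its supports lie in one finite set. A compact family with values in an ideal $\mathfrak a\subset A$ belongs to $\mathfrak a\mathcal A$, as one sees by expanding it in a finite basis.

Let $\widetilde T$, $\widetilde T_i$ and $\widetilde T'$ be the $\mathcal A$-modules of families generated by the constant families in $T$, $T_i$ and $T'$. Put $\mathcal C=\widetilde T'/\pi\widetilde T$, and let $\mathcal C_i$ be the image of $\widetilde T_i$. A family is zero in $\mathcal C$ exactly when its members are images of rows with a bounded number of terms.

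Let $\mathcal J_i\subset\mathcal A$ be the ideal of families whose members are all multiples of $p_i$. It annihilates $\mathcal C_i$. So does $\prod_{j\ne i}\mathcal J_j$, by the argument of Lemma 5(b). In particular, $I\mathcal C=0$.

Let $\rho(y)$ represent $z^y$ modulo $I$ in a fixed finite-dimensional complement of $I$. For a $\mathbb Z^2$-valued family $y$, put $\omega(y)=z^y\rho(-y)-1\in\mathcal A$. The observation on compact families gives, modulo $I\mathcal A$,
$$z^y\equiv\rho(y)\big(1+\omega(y)\big),\qquad1+\omega(y+y')\equiv\big(1+\omega(y)\big)\big(1+\omega(y')\big),\tag{6}$$
and $\omega(y)\equiv0$ when $y$ is bounded. Also, for every integer family $t$,
$$\omega(tv_i)\in\mathcal J_i+I\mathcal A.\tag{7}$$
Indeed, replacing $z^{tv_i}$ by its remainder modulo $p_i$ changes $\omega(tv_i)$ by an element of $\mathcal J_i$. What remains is a compact family with values in $I+(p_i)$.

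Let $\mathcal W$ be the ideal generated by all the $\omega(y)$. For $j\ne i$, every family $y$ can be written as $tv_i+t'v_j$ plus a bounded family. So $\mathcal W\subset\mathcal J_i+\mathcal J_j+I\mathcal A$. Multiplying over $j\ne i$ shows that $\mathcal W^{k-1}$ annihilates $\mathcal C_i$. Hence
$$\mathcal W^{k-1}\mathcal C=0.\tag{8}$$

Fix a finite-dimensional space $E\subset T'$ that contains every $\mathcal B_i$ and satisfies $E+IT'=T'$. A compact family times an element of $E$ is equal in $\mathcal C$ to an $E$-valued family. For $S\subset\mathbb Z^2$, let $[S]\subset T$ denote the classes of the rows supported in $S$.

*Step 2: doubling.* Put $V(x)=\sum_{j=0}^{k-1}z^{jx}E$. By (6) and (8), the family $(z^x-\rho(x))^k$ annihilates $\mathcal C$. It is a monic polynomial in $z^x$ with compact coefficients.

Let $e\in E$, $0\le j<k$ and $o\in\{0,1\}^2$. Division by this polynomial shows that the family $z^{j(2x+o)}e$ is equal in $\mathcal C$ to a family with values in $V(x)$. Letting $e$ run over a basis of $E$, we obtain sets $S(x)$ of bounded size with
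$$V(2x+o)\subset V(x)+\pi[S(x)].$$
Repeated halving brings $x$ into $\{0,-1\}^2$ in $O(\log(2+|x|))$ steps. Let $E^*$ be the sum of the spaces $V$ at these four points. For every $b\in\mathcal B_i$, we get
$$z^xb\in E^*+\pi[S^*(x)],\tag{9}$$
where $S^*(x)$ is the union of the sets $S(\lfloor x/2^j\rfloor)$ over those steps.

*Step 3: the non-resonant case.* Define $\Psi:T^2\to T'$ by
$$\Psi(\xi_1,\xi_2)=\big(\ell_j(e_1)\xi_1+\ell_j(e_2)\xi_2\big)_{j=1}^k.$$
Its image contains $IT'$, as one sees by taking $(\xi_1,\xi_2)=w_i\,\hat p_i\xi$. If $\Psi$ were not onto, the commuting shifts would have a common eigenvector in the finite-dimensional dual of its cokernel. This would be a nonzero tuple of waves $c_j\zeta^x$ with $\sum_j\ell_j(e_1)c_j=\sum_j\ell_j(e_2)c_j=0$, which is a resonance. So $\Psi$ is onto.

Given $b\in\mathcal B_i$, choose $\xi_1,\xi_2$ with $\Psi(\xi_1,\xi_2)=b$. Given a family $y$, put $t=\ell_i(y)$. By (6), $\omega$ is additive modulo $\mathcal W^2+I\mathcal A$. With (7), this gives
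$$\omega(te_a)\equiv\ell_j(e_a)\,\omega(tw_j)\pmod{\mathcal W^2+\mathcal J_j+I\mathcal A},\qquad a=1,2.$$
Likewise, $\omega(y)\equiv\omega(tw_i)$ modulo $\mathcal W^2+\mathcal J_i+I\mathcal A$. Therefore, in $\mathcal C/\mathcal W^2\mathcal C$,
$$0=\pi\big(\omega(te_1)\xi_1+\omega(te_2)\xi_2\big)=\sum_j\omega(tw_j)\,\Psi(\xi_1,\xi_2)_j=\omega(y)\,b.$$
Thus $\mathcal W\mathcal C=\mathcal W^2\mathcal C$, and (8) forces $\mathcal W\mathcal C=0$. By (6), $z^xb=\rho(x)b$ in $\mathcal C$. So in this case (9) holds with sets $S^*(x)$ of bounded size.

*Step 4: the rule.* Write $[a]$ for the class in $T$ of a row $a$. For each vector $z^{tw_i}b$ of the $\mathbb C$-basis of $T'$, use (9) to choose a row supported in $S^*(tw_i)$ whose image differs from that vector by an element of $E^*$. Extend this choice linearly to $\sigma:T'\to A^r$.

For $\xi\in T$, the error $\xi-[\sigma\pi\xi]$ lies in the finite-dimensional space $\pi^{-1}E^*$. Fix a linear lift $\sigma_0$ of that space to $A^r$, and set
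$$\bar\sigma\xi=\sigma\pi\xi+\sigma_0\big(\xi-[\sigma\pi\xi]\big).$$
Then $[\bar\sigma\xi]=\xi$. For any signal $u$, the functional $\Pi u=u\circ\bar\sigma$ lies in $T^*=U$, and it equals $u$ when $u\in U$. So $\Pi$ enforces $H$.

By Lemma 5(c), $\Pi u(x)$ reads a fixed finite set together with the sets $S^*(tw_i)$ for $|t-\ell_i(x)|\le L$. Without resonance, this is $O(1)$ sites.

In general, as $x$ ranges over a square of side $s$ in $\Omega_n$, the indices $t$ range over $k$ intervals of length $O(s)$. There are $O(1+s/2^j)$ distinct points $\lfloor tw_i/2^j\rfloor$ at each of $O(\log n)$ levels $j$. The total is $O(s+\log n)$. ∎

### C.6 Proof of Theorem 2

**Suppose that $P$ spreads.** Lemma 12 gives the lower bound. For the upper bound, a nonzero maximal minor of $H$ annihilates each coordinate of every $u\in U$. Its translates supported in $\Omega_{2n}$ are linearly independent, and there are $|\Omega_{2n}|-O(n)$ of them. So $U|_{\Omega_{2n}}$ has dimension $O(n)$. Choose $O(n)$ sites that determine its elements, and a linear left inverse of restriction to these sites. This gives a rule $\Pi$ with $K=O(n)$, and Lemma 8 yields $n_g(n)=O(n)$.

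**Suppose that $P$ does not spread and has a flux law.** Lemma 7 gives $n_g(n)\ge c\sqrt n$. Lemmas 13 and 8, with $s\asymp\sqrt n$, give the matching upper bound.

**Suppose that $P$ does not spread and has no flux law.** Take $B_0$ with $DB_0=\mathrm{Id}$. If $\Pi$ enforces $H$ on $\Omega_{n+C}$, then
$$f\mapsto f-B_0(Df-\Pi Df)$$
enforces $P$ on $\Omega_n$. If $\Phi$ enforces $P$ on $\Omega_{n+C}$, then $u\mapsto D\Phi(B_0u)$ enforces $H$ on $\Omega_n$. Both constructions preserve linearity and multiply the number of augmentations by at most a constant. Lemmas 12 and 13 now give $\Theta(\log n)$ if $P$ is resonant, and $\Theta(1)$ otherwise. ∎
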